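# Minimax and Low-Degree Limits of Support Recovery for General Classes of Single Index Models with Standard Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance screening is known to recover the support of an $s$-sparse single index model from order $s\log p$ observations, provided that a suitable transformation of the outcome is available. We study what is possible when the link is only known to lie in a given class, which can be any dominated family and may grow with $p$. The design is $\mathcal N(0,\mathbb I_{p\times p})$ and the nonzero coefficients have equal magnitude. Let $n_r$ be the sample size needed to test, at level $p^{-r}$, whether the outcome is independent of a single variable having correlation $\sqrt{r/s}$ with the index. For $s\le p^{1-\delta}$, the minimax sample size for support recovery is of order $n_s$. For $r\le s/3$, covariance screening with a learned outcome succeeds from $O(n_r)$ observations, using $(np^r)^{O(1)}$ operations and runs of the test. For $s\le p^{1/2-\delta}$, we prove a matching lower bound. Below a constant multiple of $n_r$, polynomials of degree $c\,r\log p$ in the design have nearly trivial worst-case risk over the class together with the model of no association. No constant depends on the class. As an application, we find the order of $n_r$ for outcomes with $K$ values and fixed signal strength.

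## 1. Introduction

Variable selection in high dimensions is often carried out without a reliable model for the outcome. The single index model (SIM)

$$Y=f(\mathbf X^\top\beta,\varepsilon),\qquad \varepsilon\text{ independent of }\mathbf X, \tag{1}$$

allows for this by leaving $f$ and the law of $\varepsilon$ unspecified. Neykov, Liu and Cai (2016) showed that, for Gaussian $\mathbf X$, covariance screening and the LASSO can recover the support of an $s$-sparse $\beta$ from order $s\log p$ observations. They require that $c_0=\mathbb E(Y\mathbf X^\top\beta)$ be bounded away from zero. When this fails, they suggest replacing $Y$ by a transformation $g(Y)$, and they ask for procedures that find a good transformation from the data.

In this paper we determine how far that program can be taken. We work in the setting of their covariance screening result:

$$\mathbf X\sim\mathcal N(0,\mathbb I_{p\times p}),\qquad \beta\in\mathcal B_s:=\{\beta\in\{0,\pm s^{-1/2}\}^p:\ \|\beta\|_0=s\}.$$

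The answer must depend on what is known about the link, so we fix a class $\mathcal F$ of links and ask for guarantees that are uniform over it. We impose no smoothness, monotonicity or moment condition on $\mathcal F$.

The class turns out to matter only through a testing problem with one predictor. Let $V$ be a standard normal variable having correlation $\rho$ with the index. Let $N(\rho,\alpha)$ be the number of copies of $(V,Y)$ needed to reject independence at level $\alpha$, uniformly over $\mathcal F$. The role of $s\log p$ is then played by

$$n_r:=N\big(\sqrt{r/s},\,p^{-r}\big),\qquad r=1,\dots,s. \tag{2}$$

Here $r$ measures computational effort. The value $r=s$ gives the minimax sample size (Theorem 1). For smaller $r$, any test for this problem can be converted into a transformed outcome on which covariance screening succeeds, after a search of size $p^{O(r)}$ (Theorem 2). Our main result, Theorem 3, is a low-degree lower bound at the same sample size. It holds for $s\le p^{1/2-\delta}$ and for a risk that includes the model of no association.

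Low-degree lower bounds usually rest on a second moment calculation for an explicit prior, and a general class offers no such prior. We show that the mere nonexistence of a test implies the required second moment bound, after conditioning on a likely event and weakening the signal by a constant factor (Lemma 1).

### 1.1 Overview of Related Work

Scarlett and Cevher (2017) give information-theoretic limits of support recovery for a known observation model. For unknown links, Neykov, Lin and Liu (2016) and Lin, Li, Huang and Liu (2021) obtain optimal rates for sliced inverse regression, under stability conditions on the inverse regression curve.

For a fixed link, Damian, Pillaud-Vivien, Lee and Bruna (2024) show that the generative exponent $k$ governs low-degree and statistical query complexity. Chen, Wu, Lu, Yang and Wang (2025) obtain the sparse rate $s^k$ up to logarithms. These are the closest results to ours. They describe a class that does not grow with the dimension, and so they do not capture the cost of learning the link. We are not aware of earlier matching bounds for general classes.

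The search over small sets of predictors comes from the sparse PCA algorithms of Ding, Kunisky, Wein and Bandeira (2019) and Holtzman, Soffer and Vilenchik (2020). The term $s\sqrt K$ in our application has a counterpart in sparse clustering (Löffler, Wein and Bandeira, 2020; Even, Giraud and Verzelen, 2025). The exponent $2/3$ in that application comes from discrete distribution testing, as does the idea of hiding informative labels among uninformative ones (Chan, Diakonikolas, Valiant and Valiant, 2014; Diakonikolas, Gouleakis, Kane, Peebles and Price, 2020).

We also borrow several techniques. For the low-degree framework see Hopkins (2018), for its coordinate version Kunisky (2024), and for conditioning within it Bandeira et al. (2022). Liu, van Handel and Verdú (2020) use reverse hypercontractivity to prove converse theorems. Our transformed outcome is an integrated Föllmer drift, and its analysis is a pathwise version of the argument for the logarithmic Sobolev inequality in Lehec (2013). Kothari and Livni (2018) convert tests into learners in a different setting. We use Gaussian cloning as in Brennan, Bresler and Huleihel (2018).

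### 1.2 Organization

Section 2 states the results and applies them to outcome transformations. Section 3 proves the main lower bound, and Section 4 discusses what remains open. The other proofs are in the appendices.

## 2. Main Results

### 2.1 Preliminaries and Notation

We identify a *link* $f$ with the joint law of $(Z,Y)$, where $Z=\mathbf X^\top\beta\sim\mathcal N(0,1)$. We write $\gamma$ for the standard Gaussian measure in any dimension and $\xi$ for an independent draw from it. The Ornstein–Uhlenbeck operator is $U_a g(v)=\mathbb E g(av+\sqrt{1-a^2}\,\xi)$, and $h_k$ is the $k$th orthonormal Hermite polynomial.

**Assumption 1 (Domination).** There is a $\sigma$-finite measure $\mu$ on $\mathbb R$ such that every $f\in\mathcal F$ has a density with respect to $\gamma\otimes\mu$.

This assumption is in force throughout. It holds for all outcomes in a fixed countable set, and for all models with additive noise that has a density. No bound on the densities is required.

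The data are $n$ i.i.d. observations from (1), collected in $\mathbb X\in\mathbb R^{n\times p}$ and $\mathbf Y\in\mathbb R^n$. Their law is $\mathbb P_{\beta,f}$. We put $\mathbf Z=\mathbb X\beta$ and write $S(\beta)$ for the support. The model of no association, $\mathbb P_{0,f}$, has the same marginals but makes $\mathbb X$ and $\mathbf Y$ independent.

For $\rho\in[0,1]$, let $\mathbb Q_{\rho,f}$ be the law of $(\mathbf V_\rho,\mathbf Y)$, where

$$\mathbf V_\rho=\rho\mathbf Z+\sqrt{1-\rho^2}\,\xi .$$

**Definition 1.** A test $\phi(\mathbf v,\mathbf y)\in[0,1]$ has *level* $\alpha$ if its mean under $\mathbb Q_{0,f}$ is at most $\alpha$ for all $f\in\mathcal F$. It has *power $\pi$ at $\rho$* if its mean under $\mathbb Q_{\rho,f}$ is at least $\pi$ for all $f\in\mathcal F$. We let $N(\rho,\alpha)\in\mathbb N\cup\{\infty\}$ be the least $n$ that admits a test of level $\alpha$ and power $2/3$ at $\rho$, and we define $n_r$ by (2).

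In Theorems 1–3, $\delta\in(0,1/2)$ and $\eta\in(0,1)$ are fixed and $p\ge p_0$. The positive constants $c,C,p_0$ depend only on $\delta$ and $\eta$. The class $\mathcal F$ may depend on $p$ and $s$.

### 2.2 The Minimax Sample Size

**Theorem 1.** *Let $s\le p^{1-\delta}$.*

*i. If $n\ge Cn_s$, there is an estimator with $\mathbb P_{\beta,f}(\hat\beta=\pm\beta)\ge1-\eta$ for all $\beta\in\mathcal B_s$ and $f\in\mathcal F$.*

*ii. If $n<cn_s$, every estimator has $\mathbb P_{\beta,f}\{\hat S=S(\beta)\}\le\eta$ for some $\beta\in\mathcal B_s$ and $f\in\mathcal F$.*

### 2.3 Covariance Screening with a Learned Outcome

Let $r\le s/3$, $T=r/s$ and $\alpha=p^{-2500r}$. We have not tried to optimize constants. Given a test $\phi$ of level $\alpha$, define

$$M(t,\mathbf x)=\alpha+\mathbb E_\xi\,\phi\Big(\frac{\mathbf x+\sqrt{T-t}\,\xi}{\sqrt T},\mathbf Y\Big),\qquad 0\le t\le T.$$

For $\mathbf v\in\mathbb R^n$, draw a Brownian bridge $(\mathbf W_t)_{t\le T}$ from $0$ to $\sqrt T\mathbf v$ and set

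$$\mathbf H(\mathbf v,\mathbf Y)=\int_0^T\nabla_{\mathbf x}\log M(t,\mathbf W_t)\,dt\in\mathbb R^n. \tag{3}$$

This vector serves as the transformed outcome. It points in the direction in which $\mathbf v$ should move to strengthen the evidence against independence.

**Algorithm 1.**

1. Draw two standard Gaussian $n\times p$ matrices. Mix them with $\mathbb X$ by a $3\times3$ orthogonal matrix to obtain independent standard Gaussian matrices $\mathbb X^{(1)},\mathbb X^{(2)},\mathbb X^{(3)}$ with sum $\sqrt3\,\mathbb X$.
2. For each $u\in\mathcal B_{3r}$, let $\mathbf g_u$ be $\mathbf H(\mathbb X^{(1)}u,\mathbf Y)$ scaled to unit length. A zero vector is left unchanged.
3. Choose $\hat u$ to maximize $\max_{v\in\mathcal B_s}\mathbf g_u^\top\mathbb X^{(2)}v$. The inner maximum is found by sorting.
4. Output the positions and signs of the entries of $\mathbb X^{(2+1)\top}\mathbf g_{\hat u}$ that exceed $2\sqrt{\log p}$ in absolute value.

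Step 4 is the covariance screening rule of Neykov, Liu and Cai, applied to the third design $\mathbb X^{(3)}$ and the outcome $\sqrt n\,\mathbf g_{\hat u}$.

**Theorem 2.** *Let $1\le r\le s/3$. Let $\phi_0$ be a test on $n_0$ observations with level $p^{-r}$ and power $2/3$ at $\sqrt{r/s}$; one may take $n_0=n_r$. If $n\ge Cn_0$, then Algorithm 1, with $\phi$ obtained by repeating $\phi_0$, returns the signed support of $\beta$ or of $-\beta$ with probability at least $1-\eta$, for all $\beta\in\mathcal B_s$ and $f\in\mathcal F$. The same guarantee holds for an implementation that uses $(np^r)^{O(1)}$ arithmetic operations, random draws and runs of $\phi_0$.*

### 2.4 The Lower Bound

We consider scores $F_1,\dots,F_p$ that estimate the indicators $\mathbb 1(\beta_j\ne0)$.

**Definition 2.** A statistic has *degree* at most $D$ if it is a polynomial of degree at most $D$ in the entries of $\mathbb X$, with coefficients that are arbitrary measurable functions of $\mathbf Y$. It has *order* at most $d$ if it is a sum of functions, square integrable under every $\mathbb P_{0,f}$, each depending on $\mathbf Y$ and on at most $d$ columns of $\mathbb X$.

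**Theorem 3.** *Let $1\le r\le s\le p^{1/2-\delta}$ and $n<cn_r$. Suppose that $F_1,\dots,F_p$ all have degree at most $(\delta/16)\,r\log p$, or all have order at most $r/8$. Then*

$$\sup_{f\in\mathcal F}\ \sup_{\beta\in\mathcal B_s\cup\{0\}}\ \mathbb E_{\beta,f}\sum_{j=1}^p\{F_j-\mathbb 1(\beta_j\ne0)\}^2\ \ge\ (1-\eta)s .$$

**Remark 1.** The scores $F_j\equiv0$ have risk $s$, so the theorem leaves almost no gain over ignoring the data. Both families of scores may process the outcomes in any way. The case $\beta=0$ is needed in the proof, where it keeps the scores small when no predictor is relevant.

**Remark 2.** Degree of order $r\log p$ is a customary proxy for running time $p^{O(r)}$. In that sense Theorems 2 and 3 match for every class. The proxy is a heuristic, and we do not claim a lower bound on running time. For $r=1$, the threshold $n_1$ is the sample size at which one active predictor, examined alone, becomes significant at level $1/p$.

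#### 2.4.1 Outcome Transformations

Fix $k\ge1$ and $c_*>0$. Let $\mathcal F_{K,k}$ consist of all links with $Y\in\{1,\dots,K\}$ such that $\mathbb E\{g(Y)h_k(Z)\}\ge c_*$ for some $g$ with values $\pm1$. For $k=1$, this says that some unknown dichotomy of the outcome has $c_0\ge c_*$.

**Proposition 1.** *There is $c_k>0$, with $c_1=(2\pi)^{-1/2}$, such that for $c_*\le c_k$, $K\ge2$, $b\ge2$ and $0<\rho\le1$, the class $\mathcal F_{K,k}$ satisfies*

$$N(\rho,e^{-b})\asymp\frac{b+\sqrt{Kb}}{\rho^{2k}}+\Big(\frac{K^2b}{\rho^{4k}}\Big)^{1/3}.$$

*The constants depend only on $k$ and $c_*$. The upper bound is attained by a computationally efficient test.*

By Theorem 1, for $s\le p^{1-\delta}$ and every fixed $k$, the minimax sample size is of order

$$s\log p+(K^2s\log p)^{1/3}.$$

When $K\gg s\log p$ this is $o(K)$, so the support can be recovered before most outcome values have been observed. For $k=1$, the threshold in Theorems 2 and 3 is

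$$n_r\asymp s\log p+s\sqrt{\frac{K\log p}{r}}+\Big(\frac{K^2s^2\log p}{r}\Big)^{1/3}.$$

We can also say exactly which families of dichotomies preserve the rate $s\log p$.

**Corollary 1.** *Let $\mathcal G$ be a family of $\pm1$-valued functions on a countable outcome set, with VC dimension $d_{\mathcal G}\ge2$. Let $\mathcal F$ consist of all links with $\mathbb E\{g(Y)Z\}\ge c_*$ for some $g\in\mathcal G$, where $c_*\le c_1$. Then, with constants depending only on $c_*$,*

$$1+\sqrt{\frac{d_{\mathcal G}}{r\log p}}\ \lesssim\ \frac{n_r}{s\log p}\ \lesssim\ 1+\frac{d_{\mathcal G}}{r\log p}.$$

*Hence $n_r\asymp s\log p$ if and only if $d_{\mathcal G}=O(r\log p)$.*

## 3. Proof of Theorem 3

The proof uses two Gaussian inequalities and two facts about tests, which are stated in Appendix A.

### 3.1 Bounding the Second Moment

**Lemma 1.** *Let $(\mathbf Z,\mathbf Y)$ have any law on $\mathbb R^n\times\mathbb R^n$, and let $\rho,\alpha\in(0,1]$. Suppose that $\mathbb E\phi(\mathbf V_\rho,\mathbf Y)\le\pi$ for every test with $\int\phi(\cdot,\mathbf y)\,d\gamma\le\alpha$ for all $\mathbf y$. Then there is an event $G$, determined by $(\mathbf Z,\mathbf Y)$, with $\mathbb P(G)\ge1-2\pi$ and the following property. If $L_t(\cdot,\mathbf y)$ is the density of $\mathbb P(\mathbf V_t\in\cdot\,,G\mid\mathbf Y=\mathbf y)$ with respect to $\gamma$, then*

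$$\int L_t(\cdot,\mathbf y)^2\,d\gamma\le(4/\alpha)^{8t^2/\rho^2}\qquad\text{whenever } 0\le t\le\rho/\sqrt8 .$$

*Proof.* Let $L(\cdot,\mathbf y)$ be the density of $\mathbf V_{\rho/2}$ given $\mathbf Y=\mathbf y$, with respect to $\gamma$. Define

$$A_{\mathbf y}=\{\mathbf v:\ U_{1/2}L(\mathbf v,\mathbf y)<1/\alpha\}.$$

Markov's inequality gives $\gamma(A_{\mathbf y}^c)\le\alpha$, so by hypothesis $\mathbb P(\mathbf V_\rho\notin A_{\mathbf Y})\le\pi$. Therefore the event

$$G=\big\{\mathbb P(\mathbf V_\rho\in A_{\mathbf Y}\mid\mathbf Z,\mathbf Y)\ge1/2\big\}$$

has probability at least $1-2\pi$.

Couple the two observations by $\mathbf V_{\rho/2}=\frac12\mathbf V_\rho+\frac{\sqrt3}2\xi'$, with $\xi'$ an independent standard Gaussian vector. Given $(\mathbf Z,\mathbf Y)$, they are affine images of standard Gaussian vectors with correlation

$$\frac{\sqrt{1-\rho^2}}{2\sqrt{1-\rho^2/4}}\le\frac12 .$$

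Write $\mathbb E'$ for expectation given $(\mathbf Z,\mathbf Y)$. On $G$, reverse hypercontractivity (Lemma 2 ii) yields

$$\frac14\Big\{\mathbb E'L(\mathbf V_{\rho/2},\mathbf Y)^{1/2}\Big\}^2\le\mathbb E'\big\{\mathbb 1_{A_{\mathbf Y}}(\mathbf V_\rho)L(\mathbf V_{\rho/2},\mathbf Y)\big\}=\mathbb E'\big\{\mathbb 1_{A_{\mathbf Y}}(\mathbf V_\rho)\,U_{1/2}L(\mathbf V_\rho,\mathbf Y)\big\}\le\frac1\alpha .$$

Put $a=2t/\rho$, so that $a^2\le1/2$. Since $L_{\rho/2}\le L$, Jensen's inequality gives

$$\int L_{\rho/2}(\cdot,\mathbf y)^{1+a^2}d\gamma\le\mathbb E\big\{\mathbb 1_G\,L(\mathbf V_{\rho/2},\mathbf Y)^{a^2}\mid\mathbf Y=\mathbf y\big\}\le(4/\alpha)^{a^2}.$$

Finally, $L_t=U_aL_{\rho/2}$ because $U_a$ is self-adjoint. Hypercontractivity (Lemma 2 i) now gives $\|L_t\|_2^2\le\|L_{\rho/2}\|_{1+a^2}^2\le(4/\alpha)^{2a^2}$. ∎

We apply the lemma with $\rho^2=r/s$, $\alpha=p^{-\delta r/16}$ and $\pi=\eta/4$. Suppose that a test on $n$ observations had level $\alpha$ and power $\pi$ at $\rho$. Lemma 3 would then give $n_r\le mn$ for some $m=m(\delta,\eta)$. With $c=1/m$, no such test exists.

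By Lemma 4, there is a finitely supported prior $\Pi$ on $\mathcal F$ under which every test of level $\alpha$ has average power below $\pi$. Thus Lemma 1 applies to the $\Pi$-mixture law of $(\mathbf Z,\mathbf Y)$.

Let $\mathbb P_0$ be the $\Pi$-mixture of the laws $\mathbb P_{0,f}$. Under $\mathbb P_0$, the design is standard Gaussian and independent of $\mathbf Y$. For the rest of this section, norms and inner products of statistics are those of $L^2(\mathbb P_0)$. With $\lambda=4^8p^{\delta/2}$, Lemma 1 gives

$$\mathbb E\int L_{\sqrt{d/s}}(\cdot,\mathbf Y)^2\,d\gamma\le\lambda^d\qquad\text{for all real }d\in[0,r/8]. \tag{4}$$

### 3.2 Comparing Two Supports

Draw $f$ from $\Pi$. Independently draw a uniform $s$-subset $S$, and let $\beta_S=\mathbb 1_S/\sqrt s$. The pair $(\mathbf Z,\mathbf Y)$ is independent of $S$.

We claim that, for either family of statistics in the theorem, there are $\ell_S\in L^2(\mathbb P_0)$ such that

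$$\mathbb E(F\mathbb 1_G\mid S)=\langle F,\ell_S\rangle,\qquad\langle\ell_S,\ell_{S'}\rangle\le\lambda^{2R},\quad R=|S\cap S'|, \tag{5}$$

for every $F\in L^2(\mathbb P_0)$ in the family.

*Bounded degree.* For $\mathbf a\in\{0,1,\dots\}^n$, put $h_{\mathbf a}(\mathbf z)=\prod_ih_{a_i}(z_i)$ and

$$b_{\mathbf a}(\mathbf Y)=\mathbb E\{h_{\mathbf a}(\mathbf Z)\mathbb 1_G\mid\mathbf Y\},\qquad w_k=\sum_{|\mathbf a|=k}\mathbb E\,b_{\mathbf a}^2 .$$

The law of $\mathbb X$ given $(\mathbb X\beta_S,\mathbf Y)$ is the same in the planted model and under $\mathbb P_0$. The corresponding conditional mean of $F$ is a polynomial of degree at most $D$ in $\mathbb X\beta_S$. Hence the identity in (5) holds with

$$\ell_S=\sum_{|\mathbf a|\le D}b_{\mathbf a}(\mathbf Y)h_{\mathbf a}(\mathbb X\beta_S),\qquad\text{and}\qquad\langle\ell_S,\ell_{S'}\rangle=\sum_{k\le D}w_k(R/s)^k .$$

The Hermite coefficients of $L_t$ are $t^{|\mathbf a|}b_{\mathbf a}$. So (4) says that $\sum_kw_k(d/s)^k\le\lambda^d$ for $d\le r/8$, which proves (5) when $R\le r/8$. When $R>r/8$, the bound $D\le(\delta/16)r\log p$ gives

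$$\sum_{k\le D}w_k(R/s)^k\le(8R/r)^D\lambda^{r/8}\le e^{8DR/r}\lambda^R\le\lambda^{2R}.$$

*Bounded order.* Write $F=\sum_{|J|\le r/8}F^{=J}$ for the Hoeffding decomposition under $\mathbb P_0$, taken over the columns of $\mathbb X$ and conditionally on $\mathbf Y$. By Assumption 1, this identity also holds almost surely in the planted model.

If $J\not\subset S$, then $J$ contains a column independent of all the others and of $(\mathbf Z,\mathbf Y)$. In that case $\mathbb E(F^{=J}\mathbb 1_G\mid S)=0$.

If $J\subset S$ and $|J|=d$, the law of $(\mathbb X_{\cdot J},\mathbf Y)$ restricted to $G$ has density

$$L_{\sqrt{d/s}}\Big(d^{-1/2}\sum_{j\in J}\mathbb X_{\cdot j},\ \mathbf Y\Big)$$

with respect to $\mathbb P_0$. For $d=0$ this is read as $\mathbb P(G\mid\mathbf Y)$. The formula holds because the contrasts among these columns are independent of their sum and of $(\mathbf Z,\mathbf Y)$.

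Let $e_J$ be the Hoeffding component of this density indexed by $J$. It does not depend on $S$, and (4) gives $\|e_J\|^2\le\lambda^{|J|}$. We take $\ell_S=\sum_{J\subset S,\,|J|\le r/8}e_J$. By orthogonality,

$$\langle\ell_S,\ell_{S'}\rangle\le\sum_{J\subset S\cap S'}\lambda^{|J|}=(1+\lambda)^R\le\lambda^{2R}.$$

### 3.3 Bounding the Risk

Let $\bar\ell_j=\mathbb E(\ell_S\mid j\in S)$. For two independent supports that both contain $j$, the variable $R-1$ is hypergeometric. Comparing it with a binomial variable (Hoeffding, 1963, Theorem 4) gives

$$\|\bar\ell_j\|^2\le\lambda^2(1+\lambda^2s/p)^s\le2\lambda^2$$

for large $p$, since $\lambda^2s^2/p\le4^{16}p^{-\delta}$.

If $\sum_j\|F_j\|^2>s$, the theorem holds with $\beta=0$. Otherwise, (5) and the Cauchy–Schwarz inequality give

$$\mathbb E\Big(\mathbb 1_G\sum_{j\in S}F_j\Big)=\frac sp\sum_{j=1}^p\langle F_j,\bar\ell_j\rangle\le s\sqrt{\frac{2\lambda^2s}{p}}\le\frac{\eta s}4$$

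for large $p$. Since $(x-1)^2\ge1-2x$, we conclude that

$$\mathbb E\sum_{j\in S}(F_j-1)^2\ge s\,\mathbb P(G)-\frac{\eta s}2\ge(1-\eta)s .$$

The supremum in the theorem is at least this average. ∎

## 4. Discussion

For standard Gaussian designs and coefficients of equal magnitude, the function $N(\rho,\alpha)$ determines both the minimax and the low-degree sample size, in the sparsity ranges of Theorems 1 and 3. Covariance screening attains the low-degree sample size for every dominated class, provided that the transformation may use a few predictors as well as the outcomes. The rates for a new class can therefore be found by solving a testing problem with one predictor.

The results have several limits. Algorithm 1 is a theoretical construction whose running time has a large exponent, and it is efficient only when the test is. Its cloning step uses the known covariance, so an extension to the LASSO with unknown $\Sigma$ would need another argument. For $s\gg\sqrt p$, statistics that pool all predictors become competitive, and we do not expect $n_r$ alone to describe the problem. Finally, we do not know whether Theorem 3 remains true when $\beta=0$ is removed from the risk.

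## Appendix A. Auxiliary Lemmas

**Lemma 2 (Nelson, 1973; Borell, 1982).** *Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $a\mathbb I$, and let $g,g'\ge0$ be measurable. Norms are taken with respect to $\gamma$.*

*i. For $|a|\le1$, we have $\|U_ag\|_2\le\|g\|_{1+a^2}$ and $\mathbb E\,g(\xi)g'(\xi')\le\|g\|_{1+|a|}\|g'\|_{1+|a|}$.*

*ii. For $0\le a\le1/2$, we have $\mathbb E\,g(\xi)g'(\xi')\ge\big(\int\sqrt g\,d\gamma\big)^2\big(\int\sqrt{g'}\,d\gamma\big)^2$.*

**Lemma 3.** *For $\pi,\eta\in(0,1)$ and $A\ge1$, there is $m=m(\pi,\eta,A)$ with the following property. A test on $n$ observations with level $\alpha\le2^{-4/\pi}$ and power $\pi$ yields a test on $mn$ observations with level $\alpha^A$ and power $1-\eta$.*

*Proof.* Run the test on $m$ disjoint blocks, and reject if at least $\pi m/2$ runs reject. The level is at most $2^m\alpha^{\pi m/2}\le\alpha^{\pi m/4}$. By Hoeffding's inequality, the power is at least $1-e^{-m\pi^2/2}$. ∎

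**Lemma 4.** *If no test of level $\alpha$ has power $\pi$ at $\rho$, then some finitely supported prior on $\mathcal F$ gives every test of level $\alpha$ an average power below $\pi$.*

*Proof.* By Assumption 1, the tests of level $\alpha$ form a convex, weak-$*$ compact subset of $L^\infty((\gamma\otimes\mu)^n)$. Average power is linear and continuous in the test, and it is linear in the prior. The minimax theorem (Sion, 1958) gives $\max_\phi\inf_\Pi=\inf_\Pi\max_\phi$, where $\Pi$ ranges over finitely supported priors. The left side is below $\pi$. ∎

## Appendix B. The Minimax Sample Size

*Proof of Theorem 1 ii.* Suppose that $\hat S$ succeeds with probability above $\eta$ for all $\beta$ and $f$. Given $(\mathbf v,\mathbf y)$, draw $\beta$ uniformly from $\mathcal B_s$ and draw a standard Gaussian matrix $\mathbb G$. Form

$$\mathbb X=\mathbf v\beta^\top+\mathbb G(\mathbb I-\beta\beta^\top),$$

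and reject if $\hat S(\mathbb X,\mathbf y)=S(\beta)$.

This test has power $\eta$ at $\rho=1$. Under $\mathbb Q_{0,f}$, the pair $(\mathbb X,\mathbf y)$ is independent of $\beta$, so the level is at most $\binom ps^{-1}\le p^{-\delta s}$. Lemma 3 gives $n_s\le mn$ with $m=m(\delta,\eta)$. ∎

*Proof of Theorem 1 i.* By Lemma 3, there is a test with level $p^{-9s}$ and power $1-\eta/2$ at $\rho=1$.

Fix a finitely supported prior on $\mathcal F$. Let $L(\cdot,\mathbf y)$ be the density of $\mathbf Z$ given $\mathbf Y=\mathbf y$ under the mixture, with respect to $\gamma$. The mixture $\mathbb P_\beta$ then has density $L_\beta=L(\mathbb X\beta,\mathbf Y)$ with respect to the null mixture $\mathbb P_0$. With $b=8s\log p$, the test gives

$$\mathbb P_\beta(L_\beta<e^b)\le\eta/2+e^bp^{-9s}=\eta/2+p^{-s}.$$

Let $\beta'\in\mathcal B_s\setminus\{\pm\beta\}$. Then $a=|\beta^\top\beta'|=1-l/s$ for an integer $l\ge1$. Markov's inequality and Lemma 2 i, applied given $\mathbf Y$, show that

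$$\mathbb P_0(L_\beta\ge e^x,\ L_{\beta'}\ge e^x)\le e^{-2x/(1+a)}.$$

Splitting according to $L_\beta\in[e^x,e^{x+1})$ for $x=b,b+1,\dots$, we obtain

$$\mathbb P_\beta(L_{\beta'}\ge L_\beta\ge e^b)\le\sum_xe^{x+1-2x/(1+a)}\le e\sum_xe^{-xl/(2s)}\le9s\,p^{-4l}.$$

Such a $\beta'$ differs from $\beta$ or $-\beta$ in at most $2l$ entries, so there are at most $2(3p)^{2l}$ of them. Summing over $l$ shows that the maximizer of $L_{\beta'}$ is $\pm\beta$ with probability at least $1-\eta/2-O(1/p)$. The $O(1/p)$ term does not depend on the prior.

Randomized estimators with values in the finite set $\mathcal B_s$ form a convex, weak-$*$ compact set. The minimax argument of Lemma 4 therefore gives a single estimator whose success probability, averaged over uniform $\beta$, is at least $1-\eta$ for every $f$. Apply it after a uniformly random signed permutation of the columns, and then undo the permutation. The resulting estimator has this success probability for every $\beta$. ∎

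## Appendix C. Covariance Screening

**Lemma 5.** *Let $(\mathbf W_t)_{t\le1}$ be a standard Brownian motion in $\mathbb R^n$, and let $\mathbf Y$ be conditionally independent of it given $\mathbf W_1$. Let $T\le1/3$ and $b>0$, and let $\mathbf H$ be the integral in (3) along this path. Outside an event of probability $e^{-b/16}$, the inequality $M(T,\mathbf W_T)\ge e^bM(0,0)$ implies*

$$3\langle\mathbf H,\mathbf W_1-\mathbf W_{2/3}\rangle\ge\max\Big\{\frac b2,\ \|\mathbf H\|\sqrt{\frac b{2T}}\Big\}.$$

*Proof.* Condition on $(\mathbf W_1,\mathbf Y)$, so that the path is a Brownian bridge. Put $\Delta_t=(\mathbf W_1-\mathbf W_t)/(1-t)$. There is a Brownian motion $\tilde{\mathbf W}$ such that

$$d\mathbf W_t=\Delta_t\,dt+d\tilde{\mathbf W}_t,\qquad d\Delta_t=-\frac{d\tilde{\mathbf W}_t}{1-t}.$$

Let $\mathbf q_t=\nabla\log M(t,\mathbf W_t)$ for $t<T$, and $\mathbf q_t=0$ afterwards. Put $\mathbf H_t=\int_0^t\mathbf q_{t'}\,dt'$ and $\mathcal E=\int_0^T\|\mathbf q_t\|^2dt$. The Cauchy–Schwarz inequality gives $\|\mathbf H_t\|^2\le T\mathcal E$.

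Under Wiener measure, $M(t,\mathbf W_t)$ is a continuous martingale on $[0,T]$ with values in $[\alpha,1+\alpha]$. Hence $\mathcal E<\infty$ almost surely, and Itô's formula gives

$$\log\frac{M(T,\mathbf W_T)}{M(0,0)}=\int_0^T\langle\mathbf q_t,d\mathbf W_t\rangle-\frac{\mathcal E}2 .$$

Both facts also hold for the bridge, whose law on $[0,2/3]$ is absolutely continuous with respect to Wiener measure. Combining the last display with the product rule for $\langle\mathbf H_t,\Delta_t\rangle$, we get

$$\langle\mathbf H,\Delta_{2/3}\rangle=\log\frac{M(T,\mathbf W_T)}{M(0,0)}+\frac{\mathcal E}2-\mathcal M,\qquad\mathcal M=\int_0^{2/3}\Big\langle\mathbf q_t+\frac{\mathbf H_t}{1-t},\,d\tilde{\mathbf W}_t\Big\rangle .$$

Since $\int_0^{2/3}(1-t)^{-2}dt=2$, the quadratic variation satisfies $[\mathcal M]\le2\mathcal E+4T\mathcal E\le4\mathcal E$. The variable $\exp(\mathcal M/8-[\mathcal M]/128)$ has mean at most one. So $\mathcal M\le\mathcal E/4+b/2$ outside an event of probability $e^{-b/16}$.

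When this bound holds and $M(T,\mathbf W_T)\ge e^bM(0,0)$, we have

$$\langle\mathbf H,\Delta_{2/3}\rangle\ge\frac b2+\frac{\mathcal E}4\ge\sqrt{\frac{b\mathcal E}2}\ge\|\mathbf H\|\sqrt{\frac b{2T}}.\qquad∎$$

*Proof of Theorem 2.* Lemma 3 supplies a test $\phi$ with level $\alpha=p^{-2500r}$ and power $1-\eta/4$ at $\sqrt T$. Put $\mathbf Z_k=\mathbb X^{(k)}\beta$ and $\tau=4\sqrt{s\log p}$.

*A good candidate exists.* Let $u_*\in\mathcal B_{3r}$ agree in sign with $\beta$ on $3r$ active coordinates, and put $\mathbf V=\mathbb X^{(1)}u_*$. Then $(\mathbf V,\mathbf Y)$ has law $\mathbb Q_{\sqrt T,f}$. Set

$$\mathbf W_T=\sqrt T\,\mathbf V,\qquad\mathbf W_{2/3}=(\mathbf Z_1+\mathbf Z_3)/\sqrt3,\qquad\mathbf W_1=\mathbf Z .$$

These vectors have the joint law of Brownian motion at the three times. Join them by independent bridges, using the bridge drawn by the algorithm on $[0,T]$. Lemma 5 applies, and $3(\mathbf W_1-\mathbf W_{2/3})=\sqrt3\,\mathbf Z_2$.

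By Markov's inequality, $\phi(\mathbf V,\mathbf Y)\ge1/2$ with probability at least $1-\eta/2$. Likewise $M(0,0)\le(1+p)\alpha$ with probability at least $1-1/p$. On these events $M(T,\mathbf W_T)\ge e^bM(0,0)$ with $b=2400\,r\log p$. Thus, with probability at least $1-\eta/2-O(1/p)$,

$$\langle\mathbf g_{u_*},\mathbf Z_2\rangle\ge\sqrt{\frac b{6T}}=5\tau,\qquad\langle\mathbf H(\mathbf V,\mathbf Y),\mathbf Z_2\rangle\ge2 . \tag{6}$$

The next two steps use only that $\langle\mathbf g_{u_*},\mathbf Z_2\rangle>4\tau$.

*The selected candidate is good.* For $k=2,3$, write $\mathbb X^{(k)}=\mathbf Z_k\beta^\top+\mathbb G_k$. The matrices $\mathbb G_2,\mathbb G_3$ have i.i.d. $\mathcal N(0,\mathbb I-\beta\beta^\top)$ rows. They are independent of each other and of $(\mathbf Z_2,\mathbf Z_3,(\mathbf g_u)_u)$. In addition, $\mathbf Z_2-\mathbf Z_3\sim\mathcal N(0,2\mathbb I)$ is independent of $(\mathbf g_u)_u$.

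Each of $\mathcal B_{3r}$ and $\mathcal B_s$ has at most $p^{2s}$ elements. Gaussian tail bounds therefore give, with probability $1-O(1/p)$,

$$\max_{u,v}|\mathbf g_u^\top\mathbb G_2v|\le\tau,\qquad\max_u|\langle\mathbf g_u,\mathbf Z_2-\mathbf Z_3\rangle|\le\tau .$$

The criterion in step 3 is then within $\tau$ of $|\langle\mathbf g_u,\mathbf Z_2\rangle|$ for every $u$. It follows that $|\langle\mathbf g_{\hat u},\mathbf Z_2\rangle|>2\tau$, and hence $|\langle\mathbf g_{\hat u},\mathbf Z_3\rangle|>\tau$.

*Screening succeeds.* We have

$$\mathbb X^{(3)\top}\mathbf g_{\hat u}=\langle\mathbf g_{\hat u},\mathbf Z_3\rangle\beta+\mathbb G_3^\top\mathbf g_{\hat u}.$$

The nonzero entries of the first term exceed $4\sqrt{\log p}$ in absolute value. Since $\mathbb G_3$ is independent of $\mathbf g_{\hat u}$, all entries of the second term are at most $2\sqrt{\log p}$ in absolute value, with probability at least $1-2/p$. So step 4 is correct.

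*Implementation.* Substituting $t=T(1-\omega^2)$ in (3) gives

$$\mathbf H=2\sqrt T\int_0^1\frac{\mathbb E_\xi\{\xi\,\phi(\mathbf W_t/\sqrt T+\omega\xi,\mathbf Y)\}}{\alpha+\mathbb E_\xi\,\phi(\mathbf W_t/\sqrt T+\omega\xi,\mathbf Y)}\,d\omega .$$

The numerator has norm at most one and the denominator is at least $\alpha$. Replace the integral by an average over $m$ uniform draws of $\omega$, and each expectation by an average over $m$ runs of the test. The expected norm of the error is at most $6\alpha^{-2}\sqrt{n/m}$. With $m=\lceil36n^3p^4\alpha^{-4}\rceil$, the error for $u_*$ is at most $1/(np)$ with probability at least $1-1/p$.

Also $\|\mathbf Z_2\|\le\sqrt{np}$ with probability at least $1-1/p$. In that case (6) gives $\|\mathbf H\|\ge2/\sqrt{np}$, so the approximation changes $\langle\mathbf g_{u_*},\mathbf Z_2\rangle$ by at most $1<\tau$. The independence properties used above are unaffected. There are at most $(2p)^{3r}$ candidates, which gives the stated cost. ∎

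## Appendix D. Outcome Transformations

*Proof of Proposition 1, upper bound.* We use Theorem 1.3 of Diakonikolas et al. (2020), for laws on $\{1,\dots,K\}\times\{\pm1\}$. It gives an efficient test that distinguishes product laws from laws at total variation distance at least $\epsilon$ from every product law. Both error probabilities are at most $e^{-b}$, and the sample size is

$$O\big\{K^{2/3}b^{1/3}\epsilon^{-4/3}+(\sqrt{Kb}+b)\epsilon^{-2}\big\}.$$

Bounded functions are dense in every closed subspace of $L^2(\gamma)$ of finite codimension. We may therefore choose a bounded $\psi$, orthogonal to $h_0,\dots,h_{k-1}$, with $\|\psi-h_k\|_2\le c_*/2$. Then $\|U_\rho\psi-\rho^kh_k\|_2\le\rho^kc_*/2$, and so $\mathbb E\{g(Y)\psi(V)\}\ge\rho^kc_*/2$.

From each $V$, draw a sign $B$ with conditional mean $\psi(V)/\|\psi\|_\infty$. Under the null, $(Y,B)$ has a product law. Under the alternative, $\mathbb EB=0$. A product law within distance $\epsilon$ of the law of $(Y,B)$ would therefore force $\mathbb E\{g(Y)B\}\le4\epsilon$. Hence the cited test applies with $\epsilon\asymp\rho^k$.

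*Lower bound.* Fix $\psi$ with $|\psi|\le1$, orthogonal to $h_0,\dots,h_{k-1}$, and with $\int\psi h_k\,d\gamma=:2c_k>0$. For $k=1$, take $\psi=\operatorname{sign}$.

Let $J=\lfloor K/2\rfloor$, and encode the outcome as $Y=(A,B)\in\{1,\dots,J\}\times\{\pm1\}$. Draw independent uniform signs $\zeta_1,\dots,\zeta_J$, and draw a probability vector $\nu$ from the Dirichlet distribution with all parameters equal to $n/J$. Given $(\zeta,\nu)$, each observation uses a fair bit $\sigma$, with $(\sigma,A)$ independent of $Z$:

- If $\sigma=1$, then $A$ is uniform and $B$ has conditional mean $\zeta_A\psi(Z)$.
- If $\sigma=0$, then $A\sim\nu$ and $B$ is a fair sign.

The function $g(A,B)=\zeta_AB$ shows that every such link belongs to $\mathcal F_{K,k}$.

The likelihood ratio of the mixture at $\rho$ to the mixture at $0$ is

$$\mathcal L=\sum_{I\subset\{1,\dots,n\}}\theta_I\prod_{i\in I}B_i\,U_\rho\psi(V_i),\qquad\theta_I=\mathbb E\Big(\prod_{i\in I}\sigma_i\zeta_{A_i}\,\Big|\,\mathbf A\Big).$$

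The terms are orthogonal under the null and $\|U_\rho\psi\|_2\le\rho^k$. Therefore $\mathbb E_0\mathcal L^2\le\sum_I\rho^{2k|I|}\,\mathbb E\theta_I^2$.

The coefficient $\theta_I$ vanishes unless $I$ splits into pairs with equal values of $A$. If it does, then $\theta_I=\mathbb P(\sigma_i=1\text{ for all }i\in I\mid\mathbf A)$. To bound this probability, let $m_j$ count the observations with $\sigma_i=0$ and $A_i=j$, and let $m=\sum_jm_j$. In terms of rising factorials,

$$\mathbb P(\mathbf A,\boldsymbol\sigma)=2^{-n}J^{-(n-m)}\,\frac{\prod_j(n/J)_{m_j}}{(n)_m}.$$

Switching a pair with common label $j$ from $\sigma=1$ to $\sigma=0$ multiplies this probability by

$$\frac{J^2(n/J+m_j)(n/J+m_j+1)}{(n+m)(n+m+1)}\ge\frac J{4n}.$$

For $|I|=2d$, switching all $d$ pairs is an injective map on configurations $\boldsymbol\sigma$. Hence $\theta_I\le\min(1,4n/J)^d$. A union bound over pairings also gives $\mathbb E\theta_I\le(2d-1)!!\,(4J)^{-d}$.

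We now sum over $I$, using $\binom n{2d}(2d-1)!!\le(n^2/2)^d/d!$. Together with the trivial bound $\theta_I\le1$, this yields

$$\log\mathbb E_0\mathcal L^2\le\min\Big\{n\rho^{2k},\ \frac{n^2\rho^{4k}}{8J},\ \frac{n^3\rho^{4k}}{2J^2}\Big\}.$$

By the Cauchy–Schwarz inequality, a test of level $e^{-b}$ and power $2/3$ requires $\mathbb E_0\mathcal L^2\ge\frac49e^b\ge e^{b/2}$. Each of the three terms in the minimum must then be at least $b/2$, which proves the lower bound. ∎

*Proof of Corollary 1.* Restricting the outcome to a shattered set embeds $\mathcal F_{d_{\mathcal G},1}$ in $\mathcal F$. The lower bound then follows from Proposition 1.

For the upper bound, reject when $\sup_{g\in\mathcal G}n^{-1}\sum_ig(Y_i)V_i\ge\rho c_*/2$. Under the null and given $\mathbf Y$, this supremum has mean $O(\sqrt{d_{\mathcal G}/n})$ by Dudley's entropy bound for VC classes. It is also $n^{-1/2}$-Lipschitz in $\mathbf V$. By Gaussian concentration, the test has level $e^{-b}$ once $n\ge C(d_{\mathcal G}+b)/(\rho c_*)^2$. At that sample size, Chebyshev's inequality gives power $2/3$. Now take $\rho^2=r/s$ and $b=r\log p$. ∎
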